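# Merging Version Spaces One Boundary at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunter, Ngair, Panangaden and Subramanian [GNPS90] proved that a finitely representable poset has the $\mathcal{MW}$ property exactly when its finitely representable convex spaces are closed under intersection, and that the same criterion governs version space merging. We give a simpler proof in which the upper and lower boundaries never interact. Convexity alone places the required minimal upper bounds inside the intersection, so there is no need to build a candidate representation, verify it and prune it. The argument also gives a criterion for each boundary separately, valid in every poset.

## 1 Introduction

A version space [Mit78] is usually stored as two finite sets: its most specific concepts and its most general ones. Combining two bodies of evidence amounts to intersecting their version spaces [Hir90], and over an infinite language the result may have no such finite description. The main theorem of [GNPS90] (Corollary 15 there, and Theorem 19 for version spaces) says that a finite description always survives if and only if the language has the $\mathcal{MW}$ property.

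This property has two halves, $\mathcal M$ for upper bounds and $\mathcal W$ for lower bounds, which suggests two questions. Does each half control one boundary by itself? If so, can the proof dispense with the steps that relate one boundary to the other?

Both answers are yes. Suppose that $x$ belongs to convex spaces $C$ and $D$, and lies above $s\in C$ and $t\in D$. Any common upper bound of $s$ and $t$ below $x$ is caught between two elements of $C$ and between two elements of $D$. It therefore lies in $C\cap D$, whatever the upper boundaries may be. This observation and a standard fact about finite sets prove the substantial direction of the theorem.

Several ingredients come from earlier work. Merging by generalizing pairs of boundary elements and filtering the results is due to Mitchell and Hirsh [Mit78, Hir90]. Our converse uses the same test sets as Theorem 14 of [GNPS90]. Property $\mathcal M$ comes from domain theory [Smy83]. Representations that keep only one boundary appear in [Hir92, SSH04]. The closest later treatment is the anti-chain algebra of Gunter, Ngair and Subramanian [GNS96, GNS97]. Our contribution is the one-sided formulation and the shorter route it gives to the theorem. No cited result is used in a proof.

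Section 2 fixes the definitions. Section 3 proves the theorem, recovers the boundary formulas and compares the argument with its predecessors. Section 4 treats version spaces.

## 2 Mathematical Background

Throughout, $(P,\preceq)$ is a poset. For $X\subseteq P$, we write $\mathrm{MIN}(X)$ and $\mathrm{MAX}(X)$ for the sets of minimal and maximal elements of $X$. We write ${\uparrow}X$ for the set of elements above some member of $X$, and ${\uparrow}p$ for ${\uparrow}\{p\}$. The symbol $\downarrow$ is dual, and "above" and "below" allow equality.

**Definition:** A set $C\subseteq P$ is a *convex space* if $a\preceq x\preceq b$ and $a,b\in C$ imply $x\in C$. It is *finitely representable* if $\mathrm{MIN}(C)$ and $\mathrm{MAX}(C)$ are finite and

$$C={\uparrow}\mathrm{MIN}(C)\cap{\downarrow}\mathrm{MAX}(C).\tag{1}$$

A set $X$ is *grounded* if $\mathrm{MIN}(X)$ is finite and $X\subseteq{\uparrow}\mathrm{MIN}(X)$. It is *capped* if $\mathrm{MAX}(X)$ is finite and $X\subseteq{\downarrow}\mathrm{MAX}(X)$. □

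Thus *finitely representable means convex, grounded and capped*. Indeed, being grounded and capped amounts to finiteness of the boundaries together with the inclusion $\subseteq$ in (1). Convexity gives the inclusion $\supseteq$, and the right side of (1) is always convex.

**Definition:** Put $\mathrm{mub}(p,q)=\mathrm{MIN}({\uparrow}p\cap{\uparrow}q)$ and $\mathrm{mlb}(p,q)=\mathrm{MAX}({\downarrow}p\cap{\downarrow}q)$. The poset $P$ has

- *property $\mathcal M$* if ${\uparrow}p\cap{\uparrow}q$ is grounded for all $p,q\in P$;
- *property $\mathcal W$* if ${\downarrow}p\cap{\downarrow}q$ is capped for all $p,q\in P$;
- *the $\mathcal{MW}$ property* if it is finitely representable and has both $\mathcal M$ and $\mathcal W$. □

This is the definition in [GNPS90], with its conditions M1–M3 grouped by direction.

The only auxiliary fact we need is folklore. A version for upward closed sets appears, for example, in [BDHS25, Lemma A.2].

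**Lemma 1** *If $F$ is finite and $F\subseteq X\subseteq{\uparrow}F$, then $X$ is grounded and $\mathrm{MIN}(X)=\mathrm{MIN}(F)$.*

**Proof:** As $F$ is finite, each $x\in X$ lies above some $f\in\mathrm{MIN}(F)$. If $x$ is minimal in $X$, then $x=f$, so $\mathrm{MIN}(X)\subseteq\mathrm{MIN}(F)$. If $x\preceq m$ with $m\in\mathrm{MIN}(F)$, then $f\preceq x\preceq m$ forces $f=x=m$, so $\mathrm{MIN}(F)\subseteq\mathrm{MIN}(X)$. □

## 3 Convex Spaces

### Preserving one boundary.

**Theorem 2** *A poset has property $\mathcal M$ if and only if $C\cap D$ is grounded for all grounded convex spaces $C$ and $D$. Dually, it has property $\mathcal W$ if and only if $C\cap D$ is capped for all capped convex spaces $C$ and $D$.*

**Proof:** ($\Rightarrow$) Consider the finite set

$$F=C\cap D\cap\bigcup\{\mathrm{mub}(s,t)\mid s\in\mathrm{MIN}(C),\ t\in\mathrm{MIN}(D)\}.\tag{2}$$

Any $x\in C\cap D$ lies above some $s\in\mathrm{MIN}(C)$ and some $t\in\mathrm{MIN}(D)$. By property $\mathcal M$, it lies above some $m\in\mathrm{mub}(s,t)$. Since $s\preceq m\preceq x$ and $t\preceq m\preceq x$, convexity puts $m$ in $C$ and in $D$, hence in $F$. Thus $F\subseteq C\cap D\subseteq{\uparrow}F$, and Lemma 1 applies.

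($\Leftarrow$) The sets ${\uparrow}p$ and ${\uparrow}q$ are convex and grounded.

Reversing the order gives the second assertion. □

### Preserving finite representability.

We can now read off the main theorem of [GNPS90].

**Theorem 3** *For a finitely representable poset $P$, the $\mathcal{MW}$ property is equivalent to closure of the finitely representable convex spaces under pairwise intersection.*

**Proof:** ($\Rightarrow$) The intersection of two such spaces is convex. By Theorem 2 it is grounded and capped.

($\Leftarrow$) Each ${\uparrow}p$ is convex and grounded. It is also capped: its maximal elements form the finite set $\mathrm{MAX}(P)\cap{\uparrow}p$, and each $x\succeq p$ lies below a member of $\mathrm{MAX}(P)$, which necessarily belongs to ${\uparrow}p$. By hypothesis, then, ${\uparrow}p\cap{\uparrow}q$ is finitely representable, and in particular grounded. This is property $\mathcal M$, and property $\mathcal W$ follows dually. □

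### Boundaries of meets and joins.

The proof also delivers the algorithmic content of the theorem. The meet of convex spaces $C$ and $D$ is $C\cap D$. Their join is the least convex space containing both, namely $C\vee D={\uparrow}(C\cup D)\cap{\downarrow}(C\cup D)$.

**Corollary 4** *Let $C$ and $D$ be finitely representable convex spaces in a poset $P$.*

1. *The join $C\vee D$ is finitely representable. Its boundaries are $\mathrm{MIN}(\mathrm{MIN}(C)\cup\mathrm{MIN}(D))$ and $\mathrm{MAX}(\mathrm{MAX}(C)\cup\mathrm{MAX}(D))$.*
2. *If $P$ has properties $\mathcal M$ and $\mathcal W$, then $C\cap D$ is finitely representable. Its boundaries are $\mathrm{MIN}(F)$ and $\mathrm{MAX}(F')$, where $F$ is given by (2) and $F'$ is defined likewise from $\mathrm{mlb}$ and $\mathrm{MAX}$.*

*In particular, under the $\mathcal{MW}$ property these spaces form a sublattice of the lattice of convex spaces.*

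**Proof:** 1. Apply Lemma 1 to the finite subset $\mathrm{MIN}(C)\cup\mathrm{MIN}(D)$ of $C\vee D$, and argue dually for the upper boundary.

2. These are the boundaries that Lemma 1 and its dual supply in the proof of Theorem 2. □

Part 2 agrees with the formula in [GNPS90], which takes the minimal elements of

$$\bigcup_{s,t,g,h}\mathrm{MIN}({\uparrow}s\cap{\uparrow}t\cap{\downarrow}g\cap{\downarrow}h).\tag{3}$$

Here $s,t,g,h$ range over $\mathrm{MIN}(C)$, $\mathrm{MIN}(D)$, $\mathrm{MAX}(C)$, $\mathrm{MAX}(D)$ respectively. Since ${\downarrow}g\cap{\downarrow}h$ is downward closed, each term of (3) equals $\mathrm{mub}(s,t)\cap{\downarrow}g\cap{\downarrow}h$. By (1), the union of these terms is $F$.

### Comparison with earlier proofs.

The proof of sufficiency in [GNPS90] constructs two sets $S$ and $G$ from (3) and its dual, each depending on all four given boundaries. It verifies both inclusions of $C\cap D={\uparrow}S\cap{\downarrow}G$. It also needs a separate result, its Lemma 9, that any set of this form with $S$ and $G$ finite is finitely representable.

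The shortest alternative we know is in the style of the anti-chain algebra [GNS96, GNS97]. We reconstruct it from our recollection of that approach, without having checked the full texts. One factors $C$ and $D$ as in (1), regroups the four factors, and distributes intersections over unions. Properties $\mathcal M$ and $\mathcal W$ then give $C\cap D={\uparrow}A\cap{\downarrow}B$ with $A$ and $B$ finite. These generators need not lie in $C\cap D$. So one still has to prune each set against the other, check that nothing is lost, and pass to extremal elements.

Of the auxiliary steps in these proofs, ours retains only the passage to extremal elements, which is Lemma 1. The representation identity and the mutual pruning are replaced by one appeal to convexity. The resulting statement is also stronger: Theorem 2 assumes nothing about the opposite boundary, the opposite property, or the boundaries of $P$.

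The underlying principle is familiar from topology. If the upward closed sets are taken as open, "grounded" means compact. Convexity makes $C\cap D$ a closed subset of ${\uparrow}C\cap{\uparrow}D$, and a closed subset of a compact space is compact. The link between property $\mathcal M$ and compactness is well known in domain theory; see [Wan26] for a recent account.

## 4 Version Spaces

### Merging.

**Definition:** A *concept space* is a family $P$ of sets, ordered by inclusion, that contains $\emptyset$ and $U=\bigcup P$. A *version space* is a set of the form

$$\mathcal K(\Gamma,\Delta)=\{p\in P\mid \Gamma\subseteq p,\ p\cap\Delta=\emptyset\},$$

where $\Gamma$ and $\Delta$ are arbitrary subsets of $U$. □

A concept space is finitely representable, with boundaries $\{\emptyset\}$ and $\{U\}$. Version spaces are convex, and their meet is their intersection, because

$$\mathcal K(\Gamma,\Delta)\cap\mathcal K(\Gamma',\Delta')=\mathcal K(\Gamma\cup\Gamma',\Delta\cup\Delta').\tag{4}$$

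**Theorem 5** *For a concept space, the $\mathcal{MW}$ property is equivalent to closure of the finitely representable version spaces under pairwise meet.*

**Proof:** ($\Rightarrow$) Version spaces are convex, so Theorem 3 applies.

($\Leftarrow$) The converse in Theorem 3 applies its hypothesis only to sets of the form ${\uparrow}p$ and ${\downarrow}p$. These are the version spaces $\mathcal K(p,\emptyset)$ and $\mathcal K(\emptyset,U\setminus p)$. □

### Admissibility.

A concept space is *admissible* if $\mathcal K(\Gamma,\Delta)$ is finitely representable whenever $\Gamma$ and $\Delta$ are finite. The first part of the next result is Theorem 21 of [GNPS90]. The second is its one-sided counterpart.

**Corollary 6** *Let $P$ be a concept space.*

1. *If $P$ has the $\mathcal{MW}$ property, and $\mathcal K(\{x\},\emptyset)$ and $\mathcal K(\emptyset,\{x\})$ are finitely representable for all $x\in U$, then $P$ is admissible.*
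2. *If $P$ has property $\mathcal M$, and $\mathcal K(\{x\},\emptyset)$ is grounded for all $x\in U$, then $\mathcal K(\Gamma,\Delta)$ is grounded for finite $\Gamma$ and arbitrary $\Delta$.*

**Proof:** 1. Start from $\mathcal K(\emptyset,\emptyset)=P$ and add the observations one at a time, using (4) and Theorem 5.

2. The space $\mathcal K(\emptyset,\Delta)$ has least element $\emptyset$, so it is grounded. Add the members of $\Gamma$ one at a time, using (4) and Theorem 2. □

**Example:** Let $U$ be infinite, and let $P$ consist of $\emptyset$, $U$ and the singletons. This is a bounded lattice, so it has the $\mathcal{MW}$ property. It is not admissible, since $\mathcal K(\emptyset,\{x\})$ has infinitely many maximal elements. Nevertheless $\mathcal K(\{x\},\emptyset)=\{\{x\},U\}$ is grounded, so part 2 applies. □

## 5 Conclusions

The $\mathcal{MW}$ theorem follows from a single statement about one boundary, read once in each direction of the order. Property $\mathcal M$ is exactly what keeps lower boundaries finite and adequate under intersection of convex spaces, and property $\mathcal W$ does the same for upper boundaries. Separating the two shortens the proof and retains the full equivalence, its form for version spaces, and the formulas for merging.
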